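\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}
\tcbset{rounded corners,colback=white,boxrule=1.5pt,arc=5pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\SOA}{\mathsf{SOA}}
\newcommand{\ofull}{\mathsf{opt}_{\operatorname{full}}^{\operatorname{det}}}
\newcommand{\odet}{\mathsf{opt}_{\operatorname{bandit}}^{\operatorname{det}}}
\newcommand{\oobl}{\mathsf{opt}_{\operatorname{bandit}}^{\operatorname{obl}}}
\newcommand{\oadap}{\mathsf{opt}_{\operatorname{bandit}}^{\operatorname{adap}}}
\newcommand{\oblN}{\mathsf{opt}_{N}^{\operatorname{obl}}}
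\newcommand{\adapN}{\mathsf{opt}_{N}^{\operatorname{adap}}}

\title{Bandit-Feedback Online Multiclass Classification\\ with Few Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online multiclass classification with bandit feedback, randomization can reduce the number of mistakes by much more than a constant factor. How many random bits does this take? Must their number grow with the length of the game, or with the complexity of the class? We show that against an oblivious adversary it need only depend on the number of labels $k$.

Every class has a learner that tosses $\lceil 3\log_2 k\rceil$ coins before the game starts, is deterministic from then on, and matches, up to a constant factor and on every fixed input, the optimal mistake bound of unrestricted randomized learners against adaptive adversaries. Some classes require $\log_2 k-O(1)$ coins.

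We also determine the worst-case price of bandit feedback for learners with $b$ random bits: it is $\Theta(k+2^{-b}k\log k)$. The two endpoints were known, by work of Auer and Long, Long, and Geneson for $b=0$, and of Filmus, Hanneke, Mehalel and Moran for $b=\infty$. The entire transition between them takes $\log_2\log k+O(1)$ bits. Against an adaptive adversary it takes $\Omega(Lk\log k)$ bits, where $L$ is the full-information mistake bound.
\end{abstract}

\section{Introduction}

Filmus, Hanneke, Mehalel and Moran \cite{FHMM24} studied how three resources affect the optimal mistake bound in online multiclass classification: information, adaptivity and randomness. They found that randomness, which is worth at most a factor of $2$ under full information, can be worth a factor of $\Omega(k)$ under bandit feedback with $k$ labels. In their comparison, the learner either has no randomness at all or may draw a fresh sample in every round of an arbitrarily long game. We study the range between these extremes.

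\subsection{Main questions and results}

We work in the realizable setting, with a label set $\cY$ of size $k\ge2$. Our upper bounds hold for all \emph{pattern classes} $\cP$, which generalize concept classes (see Section~\ref{sec:prelim}), and our lower bounds use concept classes. As in \cite{FHMM24}, $\ofull$ is the optimal deterministic mistake bound under full information. Under bandit feedback, $\odet$ is the optimal deterministic mistake bound, and $\oobl,\oadap$ are the optimal randomized bounds against oblivious and adaptive adversaries.

An \emph{$N$-seed learner} is a list of $N$ deterministic bandit learners, one of which is chosen uniformly at random to play the entire game. A learner with $b$ random bits is thus a $2^b$-seed learner. We write $\oblN$ and $\adapN$ for the optimal expected mistake bounds of $N$-seed learners. The adversary knows the list but not the choice, and the number of rounds is unlimited. The notations $O,\Omega,\Theta$ hide universal constants.

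\subsubsection{Randomness}

Sampling seeds and taking a union bound over all inputs gives a number of seeds that depends on the horizon and on the size of the domain. Neither quantity is bounded in the mistake bound model.

\begin{tcolorbox}\centering
How many random bits does a bandit learner need?
\end{tcolorbox}

The answer depends neither on these quantities nor on the dimension of the class.

\begin{theorem}[Few vs.\ Unlimited random bits]\label{thm:bits}
For every pattern class $\cP$ with $k$ labels and every $N\ge k^3$,
\[
\oblN(\cP)=O\bigl(\oadap(\cP)\bigr).
\]
Furthermore, for every $k\ge2$ there is a concept class $\cH$ with $k$ labels and $0<\oadap(\cH)<\infty$ such that $\oblN(\cH)=\Omega\bigl(\frac kN\cdot\oadap(\cH)\bigr)$ for all $N$.
\end{theorem}

Hence $\Theta(\log k)$ bits are sufficient, and in the worst case necessary. The new part is the upper bound; the lower bound follows at once from the separation in \cite{FHMM24}. We prove the theorem in Section~\ref{sec:randomness}. Note that the benchmark is $\oadap$, the guarantee of the algorithm $\mathsf{BanditRandSOA}$ of \cite{FHMM24}. We do not know whether it can be replaced with $\oobl$, which may be smaller.

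\subsubsection{Information}

The price of bandit feedback is the worst-case ratio between the bandit and full-information mistake bounds. It is $\Theta(k\log k)$ for deterministic learners \cite{AL99,Lon20,Gen21} and $\Theta(k)$ for randomized learners \cite{DH13,FHMM24}.

\begin{tcolorbox}\centering
How much does each random bit reduce the price of bandit feedback?
\end{tcolorbox}

Up to a constant factor, each bit halves the price until it reaches its final value.

\begin{theorem}[Random bits vs.\ Mistakes]\label{thm:price}
For every pattern class $\cP$ with $k$ labels and every $N\ge1$,
\[
\oblN(\cP)=O\left(\Bigl(k+\frac{k\log k}{N}\Bigr)\cdot\ofull(\cP)\right).
\]
Furthermore, for every $k\ge2$ and $d\ge1$ there is a concept class $\cH_{k,d}$ with at most $k$ labels and $\ofull(\cH_{k,d})=5d$ for which this bound is tight, simultaneously for all $N$.
\end{theorem}

In particular, the bound $O(k\cdot\ofull)$ of \cite{FHMM24} is attainable with $\log_2\log k+O(1)$ random bits, and requires $\log_2\log k-O(1)$ bits. We prove the theorem in Section~\ref{sec:information}.

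The sequences on which some concept of $\cH$ errs at most $r$ times form a pattern class, whose full-information mistake bound is $O(\ofull(\cH)+r)$ \cite[Section~5.3]{FHMM24}. Both theorems therefore extend to the $r$-realizable setting, with a number of bits that does not depend on $r$.

\subsubsection{Adaptivity}

With unlimited randomness, the price of bandit feedback is $\Theta(k)$ against both types of adversaries. An adaptive adversary, however, can learn about the seed by watching the predictions.

\begin{tcolorbox}\centering
Are few random bits of any use against an adaptive adversary?
\end{tcolorbox}

In the worst case they are not.

\begin{theorem}[Oblivious vs.\ Adaptive adversaries]\label{thm:adaptive}
There is a universal constant $c>0$ such that for all $k\ge 2$ and $d,N\ge1$,
\[
\adapN(\cH_{k,d})\ge c\cdot k\log k\cdot\ofull(\cH_{k,d})-\log_2N.
\]
\end{theorem}

Thus what $\log_2\log k$ bits achieve against an oblivious adversary takes $\Omega(k\log k\cdot\ofull)$ bits against an adaptive one. We prove the theorem in Section~\ref{sec:adaptivity}. Table~\ref{tab:summary} summarizes the worst-case bounds.

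\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Learner & Oblivious adversary & Adaptive adversary\\ \hline
Deterministic & \multicolumn{2}{c|}{$\Theta(Lk\log k)$ \cite{AL99,Lon20,Gen21}}\\ \hline
$b$ random bits & $\Theta\bigl(Lk(1+2^{-b}\log k)\bigr)$ & at least $\Omega(Lk\log k)-b$\\ \hline
Unlimited randomness & \multicolumn{2}{c|}{$\Theta(Lk)$ \cite{DH13,FHMM24}}\\ \hline
\end{tabular}
\caption{Worst-case bandit mistake bounds over classes with at most $k$ labels and full-information mistake bound at most $L$, for $L\ge5$. The middle row is new.}
\label{tab:summary}
\end{table}

\subsection{A general derandomization theorem}

Both upper bounds come from a single reduction, which is our main technical result. Informally, a randomized learner is \emph{$(\eta,M)$-concentrated} if its number of mistakes $X$ satisfies $\Ex[e^{\eta X}]\le e^{\eta M}$, even when the examples are chosen in response to its past predictions. The formal definition is in Section~\ref{sec:prelim}.

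\begin{theorem}\label{thm:main}
Let $\cP$ be a pattern class with $k$ labels and $L=\ofull(\cP)<\infty$. Suppose that $\cP$ has an $(\eta,M)$-concentrated learner, where $0<\eta\le1$. Then for every $N\ge1$,
\[
\oblN(\cP)\le 2M+6L+\frac{11L}{\eta}\left(\frac{\ell}{N}+\sqrt{\frac{\ell}{N}}\right),
\qquad\text{where }\ell=\ln\frac{100kN}{\eta}.
\]
\end{theorem}

We apply it to two learners. One has $M=O(kL)$ and $\eta=\Omega(1/k)$. The other has $M=O(\oadap(\cP))$ and $\eta=\Omega(k^{-5/4}/\log k)$. The second learner may be of separate interest: it shows that the optimal mistake bound is attainable, up to a constant factor, with an exponential tail whose scale depends only on $k$.

\subsection{Technical overview}

\subsubsection{Finite classes}

Think of the $N$ seeds as a team whose members see the same instances, receive separate feedback, and cannot communicate. Each member can nevertheless compute what the whole team would have done under every possible target. So all members can maintain the same weight function $\nu$ on a finite class $\cH$, starting from the uniform distribution.

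Let $G$ be an exponential potential for the mistakes of the given randomized learner, so that a random prediction does not increase $G$ in expectation. Whenever a member has to predict, it picks a label that does not increase $G$ multiplicatively, on $\nu$-average over the targets that it considers possible. The weight of each such target is then multiplied by the change in $G$. The total weight never grows, and the weight of the true target collects the potentials of all $N$ members. The average number of mistakes is therefore at most $M+\ln|\cH|/(\eta N)$. The point is that the team pays for naming the target only once.

\subsubsection{Removing the horizon}

For an infinite class, we replace $\cH$ with the realizable labelings of the instances seen so far. A labeling is specified by the at most $L$ rounds in which it \emph{deviates} from a full-information learner, and by its labels in those rounds. Naming each of these rounds costs about $\log T$ in a game of length $T$. This is the main obstacle.

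If all members knew that a deviation had just occurred, they could switch to a new weight function which takes it for granted, and its time would cost nothing. But a member that errs cannot tell whether the others erred too, or whether they could tell that it did. We quantify this uncertainty with a discounted random walk on labelings, which moves between labelings that some member cannot distinguish. The walk defines a number $\lambda$, which is small when the prediction of the full-information learner is close to being common knowledge.

We keep many weight functions, indexed by binary \emph{tags} that record when a switch took place. A deviation can be charged to the current weight function, at a cost of about $\log(1/\lambda)$ that the team shares. Alternatively it can trigger a switch, which each member has to guess at its own expense. A sharp threshold between the two options fails, because members may disagree about which side of it they are on. Instead, we mix the options in proportions $\lambda^\gamma$ and $1-\lambda^\gamma$ for a small $\gamma$. Optimizing $\gamma$ produces the square root in Theorem~\ref{thm:main}.

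\subsection{Related work}

\paragraph{Bandit classification.}
The closest work is \cite{FHMM24}, from which we take the model, the minimax recursion used in Section~\ref{sec:randomness}, and the class behind the lower bound in Theorem~\ref{thm:bits}. Weighting the possible runs of a full-information learner by their numbers of mistakes is an idea of Auer and Long \cite{AL99}; see also \cite{DH13,Lon20}. The class $\cH_{k,d}$ and the choice of balanced instances for it are adapted from Long \cite{Lon20} and Geneson \cite{Gen21}. We are not aware of earlier mistake bounds for general classes under a budget of random bits.

\paragraph{Online algorithms with few random bits.}
Reducing randomness by a union bound over inputs is a classical argument \cite{New91}. It is used in \cite[Section~3.9]{BLPS20} to obtain $O(\log T)$ shared bits in a bandit problem with horizon $T$. Our argument for finite classes is an instance of the method of pessimistic estimators \cite{Rag88}.

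Algorithms whose number of random bits is independent of the horizon are called \emph{barely random} \cite{RWS94}. Cosson and Massouli\'e \cite{CM24} showed that $2\log_2n$ bits suffice for metrical task systems on $n$ points, and also view the seeds as a team. In their problem all members observe the entire input, so the team can round one common fractional solution. Under bandit feedback the members have different histories. Our way of handling this is loosely related to approximate common knowledge \cite{MS89}.

\paragraph{Repeated games with bounded entropy.}
The proof of Theorem~\ref{thm:adaptive} charges the learner's successes to the entropy of its predictions. This idea comes from the study of repeated games \cite{NO00,BF11}.

\section{Preliminaries}\label{sec:prelim}

Let $\cX$ be a domain. A \emph{pattern class} $\cP\subset(\cX\times\cY)^\star$ is a non-empty set of finite sequences of examples that is closed under taking subsequences. A concept class $\cH\subset\cY^\cX$ is identified with the class of sequences consistent with some $h\in\cH$. We denote concatenation by $\circ$, or by juxtaposition.

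In round $t$, the learner receives $x_t$, predicts a label, and is told only whether this label equals the correct label $y_t$. The history is a \emph{feedback sequence} $F$ of triples $(x,\to,a)$ and $(x,\not\to,a)$, which record a correct and an incorrect prediction $a$ on $x$. It is \emph{realizable} if some pattern in $\cP$ is consistent with it. A label $y$ is \emph{admissible} for $(F,x)$ if $F\circ(x,\to,y)$ is realizable.

An \emph{oblivious} adversary fixes a pattern in $\cP$ in advance. An \emph{adaptive} adversary chooses $x_t$ given the current feedback sequence $F$, sees the conditional distribution of the next prediction given $F$, and chooses an admissible label. Each optimal mistake bound is the infimum over learners of the supremum over adversaries of the expected number of mistakes.

Throughout, $L=\ofull(\cP)$. We assume that $1\le L<\infty$, since otherwise our upper bounds are trivial. We use the inequalities
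\begin{equation}\label{eq:basic}
L\le2\,\oadap(\cP),\qquad
\oblN(\cP)\ge\max\left\{\oobl(\cP),\ \frac{\odet(\cP)}{N}\right\}.
\end{equation}
The first holds because a full-information learner can simulate a bandit learner, and can then be made deterministic by predicting its most likely label, at the cost of a factor of $2$. The second holds because on every input, the first learner in a list of $N$ makes at most $N$ times the average number of mistakes.

\paragraph{Labelings and deviations.}
Fix a deterministic full-information learner $\SOA$ with mistake bound $L$, such as that of \cite{Lit88}. Given instances $x_1,\dots,x_t$, the set of \emph{labelings} is
\[
Z_t=\{z\in\cY^t:((x_1,z_1),\dots,(x_t,z_t))\in\cP\}.
\]
It is finite, and $Z_0$ consists of the empty labeling. For $z\in Z_{t-1}$, let $f(z)$ be the prediction of $\SOA$ on $x_t$ after it has seen $x_1,\dots,x_{t-1}$ labeled by $z$. A labeling $z$ \emph{deviates} in round $i$ if $z_i\ne f(z_{<i})$. Every labeling deviates at most $L$ times.

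\paragraph{Concentrated learners.}
A \emph{committed} adversary plays for a bounded number of rounds. In each round, based on the earlier predictions, it either stops or chooses the next example $(x_t,y_t)$, and its examples must always form a pattern in $\cP$. In particular, its labels are admissible. A randomized bandit learner is \emph{$(\eta,M)$-concentrated} if its number of mistakes $X$ satisfies $\Ex[e^{\eta X}]\le e^{\eta M}$ against every committed adversary.

\section{Learning with few seeds}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. Fix an $(\eta,M)$-concentrated learner $A$, and set
\[
\kappa=\frac{\eta}{100kN},\qquad \ell=\ln\frac1\kappa,\qquad \gamma=\frac1{\sqrt{N\ell}}.
\]
Note that $k\kappa\le1$, $N\kappa\le\eta/200$, $\ell\ge5$ and $\gamma\le1/2$.

\subsection{A potential for the randomized learner}

A \emph{record} $\sigma$ is a sequence of triples $(x,y,a)$, consisting of an instance, its label and a prediction, such that the examples form a pattern in $\cP$ and $A$ makes these predictions on that pattern with positive probability. Let $G(\sigma)$ be the supremum of $\Ex[e^{\eta X}]$ over all committed adversaries that continue the game from $\sigma$. Here $X$ counts all mistakes, including those in $\sigma$. Then
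\begin{equation}\label{eq:G-ends}
G(\emptyset)\le e^{\eta M},\qquad G(\sigma)\ge\exp\bigl(\eta\cdot\#\{\text{mistakes in }\sigma\}\bigr).
\end{equation}
Suppose that $(x,y)$ extends the examples of $\sigma$ to a pattern in $\cP$, and let $\pi$ be the distribution that $A$ uses on $x$ after $\sigma$. The adversary may play $(x,y)$ next, so
\begin{equation}\label{eq:G-step}
\Ex_{a\sim\pi}\,G(\sigma\circ(x,y,a))\le G(\sigma).
\end{equation}
In particular, $G$ is finite on all records.

\subsection{The construction}

We construct deterministic learners indexed by the seeds $s\in[N]$. For each seed $s$, the set $Z_t$ is partitioned into \emph{cells}: two labelings are in the same cell if they lead $s$ to the same feedback sequence. Let $C_s(z)$ be the cell of $s$ that contains $z$. After round $t$, the \emph{state} consists of these partitions and of the following objects.
\begin{enumerate}
\item For each $s$ and $z\in Z_t$, a record $\sigma_s(z)$ whose examples are a subsequence of $(x_i,z_i)_{i\le t}$. Within a cell of $s$, all these records give $A$ the same feedback sequence.
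\item For each $s$, a positive function $q_s$ on $Z_t$ that sums to $1$ on every cell of $s$.
\item For each \emph{tag} $W\in\{0,1\}^t$, a positive function $\nu_W$ on $Z_t$ with $\sum_z\nu_W(z)\le1$.
\item For each $s$ and $z\in Z_t$, non-negative numbers $\alpha_s(W\mid z)$ with $\sum_W\alpha_s(W\mid z)\le1$, which depend on $z$ only through $C_s(z)$.
\end{enumerate}
Initially the records are empty and all these numbers equal $1$. The state will be a function of $x_1,\dots,x_t$ alone, so every seed can compute all of it. A seed uses its actual feedback only to know which of its cells contains the true labeling. It therefore suffices to specify one prediction for each cell.

When $x_t$ arrives, we first classify the cells. For $z\in Z_{t-1}$, let $m_s(z)$ be a label $a$ that maximizes the $q_s$-weight of $\{z'\in C_s(z):f(z')=a\}$, with ties broken by a fixed order. Call $z$ \emph{calm} if $m_s(z)=f(z)$ for all $s$. Define $\lambda\colon Z_{t-1}\to(0,1]$ by
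\begin{equation}\label{eq:lambda}
\lambda(z)=
\begin{cases}
\displaystyle 2^{-t-1}+\frac1{4N}\sum_{s=1}^N\bar\lambda_s(z)&\text{if $z$ is calm},\\[3mm]
1&\text{otherwise},
\end{cases}
\qquad\text{where}\quad
\bar\lambda_s(z)=\sum_{z'\in C_s(z)}q_s(z')\lambda(z').
\end{equation}
The right-hand side is a contraction of $[0,1]^{Z_{t-1}}$ in the maximum norm. Hence there is a unique solution, and it is positive.

The cell $C_s(z)$ is \emph{quiet} if $\bar\lambda_s(z)\le\kappa$, and \emph{loud} otherwise. The seed $s$ is \emph{surprised} by $zy\in Z_t$ if $C_s(z)$ is quiet and $y\ne m_s(z)$. For a cell $C\subset Z_{t-1}$, let $C^+=\{zy\in Z_t:z\in C\}$. Cells with $C^+=\emptyset$ cannot contain the true labeling, and are discarded once $\lambda$ has been computed. The rest of the round is described in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textsc{Round $t$ of the $N$-seed learner}\end{center}
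\begin{enumerate}
\item \textbf{Quiet cells.} If $C_s(z)$ is quiet, then $s$ predicts $m_s(z)$ on it, and $\sigma_s(zy)=\sigma_s(z)$.

\item \textbf{Tags.} For $zy\in Z_t$, $W\in\{0,1\}^{t-1}$ and $w\in\{0,1\}$, set
\[
\nu_{Ww}(zy)=\nu_W(z)\cdot n_w,\qquad \alpha_s(Ww\mid zy)=\alpha_s(W\mid z)\cdot r_{s,w},
\]
where $n_1=\kappa^2$, $r_{s,1}=1-r_{s,0}$, and
\[
n_0=\begin{cases}1-\kappa\lambda(z)&\text{if }y=f(z),\\ \kappa^2\lambda(z)&\text{otherwise},\end{cases}
\qquad
r_{s,0}=\begin{cases}(\kappa\bar\lambda_s(z))^\gamma&\text{if $s$ is surprised by $zy$},\\1&\text{otherwise}.\end{cases}
\]

\item \textbf{Loud cells.} Go over all seeds $s$ and their loud cells $C$, one at a time. Let $\pi$ be the distribution that $A$ uses on $x_t$ after $\sigma_s(z)$, for $z\in C$. For $a$ in the support of $\pi$, $zy\in C^+$ and $W\in\{0,1\}^t$, let
\[
R_a(zy)=\frac{G(\sigma_s(z)\circ(x_t,y,a))}{G(\sigma_s(z))},\qquad
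\bar R_a(W)=\frac{\sum_{v\in C^+}\nu_W(v)R_a(v)}{\sum_{v\in C^+}\nu_W(v)}.
\]
Let $\alpha(W)$ be the common value of $\alpha_s(W\mid\cdot)$ on $C^+$. On $C$, the seed $s$ predicts a label $a$ in the support of $\pi$ that minimizes $\sum_W\alpha(W)\bar R_a(W)$.

Then, for all $zy\in C^+$ and all $W$, multiply $\nu_W(zy)$ by $R_a(zy)/\bar R_a(W)$, multiply $\alpha_s(W\mid zy)$ by $\bar R_a(W)$, and set $\sigma_s(zy)=\sigma_s(z)\circ(x_t,y,a)$.

\item \textbf{New cells.} For each seed $s$ and each of its cells $C$, split $C^+$ according to whether the prediction is correct. On each resulting cell, let $q_s(zy)$ be proportional to
\[
q_s(z)\cdot\kappa^{2\cdot1[y\ne f(z)]}\cdot
\begin{cases}\lambda(z)&\text{if $s$ is surprised by $zy$},\\1-\kappa\lambda(z)&\text{otherwise}.\end{cases}
\]
\end{enumerate}
\end{tcolorbox}
\caption{The learner of Theorem~\ref{thm:main}. All orders and tie-breaking rules are fixed in advance.}
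\label{fig:alg}
\end{figure}

Let us check that the state keeps its properties. Those of $\sigma_s$ and $q_s$ are immediate, since $\cP$ is closed under subsequences. In Step~2, each of $n_0,n_1$ sums over $y$ to at most $1$, because $k\kappa\le1$. The factors $r_{s,w}$ sum over $w$ to $1$. They are constant on $C^+$ when $C$ is loud, and on each of the two parts of $C^+$ when $C$ is quiet. In Step~3, the total weight of each $\nu_W$ is unchanged. By \eqref{eq:G-step}, we have $\Ex_{a\sim\pi}\bar R_a(W)\le1$ for every $W$. So the minimizing label does not increase $\sum_W\alpha_s(W\mid zy)$.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an input $((x_1,y_1),\dots,(x_T,y_T))\in\cP$. We evaluate all quantities of round $t$ at the true labeling, that is, at $z=y_{<t}$ and $y=y_t$. Write $\lambda_t=\lambda(z)$, $\bar\lambda_{s,t}=\bar\lambda_s(z)$ and $d_t=1[y\ne f(z)]$, so that $\sum_td_t\le L$. Let $e_t$ be the number of seeds that err in round $t$, and let $E=\sum_te_t$. Our goal is to bound $E/N$.

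Let $Q_t$ be the set of surprised seeds, and define
\[
D_{s,t}=\ln\frac{\lambda_t}{\kappa\bar\lambda_{s,t}},\qquad D_t=\sum_{s\in Q_t}D_{s,t}.
\]
We need three observations.
\begin{enumerate}
\item[(a)] \emph{$D_{s,t}\ge0$.} Indeed, \eqref{eq:lambda} gives $\lambda_t\ge\bar\lambda_{s,t}/(4N)\ge\kappa\bar\lambda_{s,t}$.
\item[(b)] \emph{If $d_t=0$ and $s\in Q_t$, then $\lambda_t=1$ and $D_{s,t}\ge2\ell$.} Indeed, $m_s(z)\ne y=f(z)$, so $z$ is not calm, while $\bar\lambda_{s,t}\le\kappa$.
\item[(c)] \emph{If $d_t=1$ and $Q_t\ne[N]$, then $\lambda_t\ge\kappa^2$.} This is clear if $z$ is not calm. If $z$ is calm, then every seed with a quiet cell is surprised. So some seed has a loud cell, and $\lambda_t\ge\kappa/(4N)\ge\kappa^2$.
\end{enumerate}

The theorem follows from two lemmas, proved in the next subsections. The first uses only the weights $q_s$, and the second only the weights $\nu_W$ and $\alpha_s$.

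\begin{lemma}\label{lem:surprise}
Let $U=\sum_t(4N\kappa\lambda_t+D_t)$. Then $U\le8N\ell L+12N\kappa E$.
\end{lemma}

\begin{lemma}\label{lem:loud}
Let $E_{\mathrm{loud}}$ be the total number of mistakes that the seeds make on loud cells. Then
\[
\eta E_{\mathrm{loud}}\le\eta NM+\sum_t(2\kappa\lambda_t+\gamma D_t)+\bigl(4\ell+2\sqrt{N\ell}\bigr)L.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A seed errs on a quiet cell exactly when it is surprised. By (a), (b) and Lemma~\ref{lem:surprise},
\[
E-E_{\mathrm{loud}}=\sum_t|Q_t|\le NL+\frac{U}{2\ell}\le5NL+0.01E.
\]
Since $\frac1{2N}+\gamma\le1$ and $12N\kappa\le0.06\eta$, Lemma~\ref{lem:surprise} also gives
\[
\sum_t(2\kappa\lambda_t+\gamma D_t)\le\Bigl(\frac1{2N}+\gamma\Bigr)U\le\bigl(4\ell+8\sqrt{N\ell}\bigr)L+0.06\eta E.
\]
Combining both bounds with Lemma~\ref{lem:loud}, we obtain
\[
0.93E\le NM+5NL+\frac L\eta\bigl(8\ell+10\sqrt{N\ell}\bigr).
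\]
Dividing by $0.93N$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:surprise}}

Define
\[
g_{s,t}=\ln\frac{q_s(y_{\le t})}{q_s(y_{<t})}+2\ell d_t.
\]
The weight $q_s$ of the true labeling starts at $1$ and never exceeds $1$. Therefore
\begin{equation}\label{eq:g-total}
\sum_t\sum_sg_{s,t}\le2N\ell L.
\end{equation}

We now bound $g_{s,t}$ from below. Fix $t$, put $u_s=\kappa\bar\lambda_{s,t}-2\kappa\lambda_t$, and let $S$ be the normalizing sum in Step~4 for the cell of $s$ that contains $y_{\le t}$. The term $2\ell d_t$ cancels the factor $\kappa^{2d_t}$. So $g_{s,t}=\ln(\lambda_t/S)$ if $s$ is surprised, and otherwise $g_{s,t}=\ln((1-\kappa\lambda_t)/S)\ge-2\kappa\lambda_t-\ln S$. There are three cases.

\paragraph{Case 1: $s$ is correct.}
Each labeling in the old cell has at most one extension in the new cell. Hence $S\le1-\kappa\bar\lambda_{s,t}$, and
\[
g_{s,t}\ge u_s.
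\]
Suppose in addition that $y\ne m_s(z)$. Then the labelings $z'$ with $f(z')=y$ have at most half of the weight of the old cell, so $S\le\frac12+\kappa^2$. In this situation we have the stronger bound
\begin{equation}\label{eq:bonus}
g_{s,t}\ge\tfrac12-2\kappa\lambda_t\ge u_s+4N\kappa.
\end{equation}

\paragraph{Case 2: $s$ errs and is not surprised.}
For every $z'$ we have $\sum_{y'}\kappa^{2\cdot1[y'\ne f(z')]}\le1+k\kappa^2\le1+\kappa$. Hence $S\le(1+\kappa)(1-\kappa\bar\lambda_{s,t})$, and
\[
g_{s,t}\ge u_s-\kappa.
\]

\paragraph{Case 3: $s$ is surprised.}
In the same way $S\le(1+\kappa)\bar\lambda_{s,t}$, so $g_{s,t}\ge D_{s,t}-\ell-\kappa$. By (a) and (b), $D_{s,t}-\ell\ge D_{s,t}/2-\ell d_t$. Since $u_s\le\kappa$,
\[
g_{s,t}\ge u_s-2\kappa+D_{s,t}/2-\ell d_t.
\]

\medskip
It remains to sum over the seeds. If $z$ is calm, then \eqref{eq:lambda} gives $\sum_su_s=2N\kappa(\lambda_t-2^{-t})$. If $z$ is not calm, then $\lambda_t=1$ and $\sum_su_s\ge2N\kappa\lambda_t-4N\kappa$. In the latter case, either $d_t+e_t\ge1$, or else $y=f(z)$ and all seeds are correct, and then \eqref{eq:bonus} applies to a seed with $m_s(z)\ne f(z)$. In all cases,
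\[
\sum_sg_{s,t}\ge2N\kappa(\lambda_t-2^{-t})+\frac{D_t}2-N\ell d_t-2\kappa e_t-4N\kappa(d_t+e_t).
\]
Summing over $t$ and using \eqref{eq:g-total} and $L\ge1$, we get
\[
\frac U2\le3N\ell L+4N\kappa L+2N\kappa+6N\kappa E\le4N\ell L+6N\kappa E,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:loud}}

At the end of round $t$, consider the potential
\[
\Psi_t=\sum_{W\in\{0,1\}^t}\Bigl(\nu_W(y_{\le t})\prod_{s=1}^N\alpha_s(W\mid y_{\le t})\Bigr)^{1/N}.
\]
We have $\Psi_0=1$. Since $\nu_W\le1$, the AM--GM inequality gives $\Psi_t\le\frac1N\sum_s\sum_W\alpha_s(W\mid y_{\le t})\le1$.

The factors in Step~2 do not depend on the old tag. That step therefore multiplies the potential by
\[
B_t=\Bigl(n_0\prod_sr_{s,0}\Bigr)^{1/N}+\Bigl(n_1\prod_sr_{s,1}\Bigr)^{1/N}.
\]
In Step~3, cells that do not contain $y_{<t}$ leave the potential unchanged. For a cell that does contain it, the factors $\bar R_a(W)$ cancel, and every summand is multiplied by $R_a(y_{\le t})^{1/N}$. These ratios telescope for each seed, and the final record of a seed consists of exactly its loud rounds. By \eqref{eq:G-ends},
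\[
0\ge N\ln\Psi_T=\sum_tN\ln B_t+\sum_s\ln\frac{G(\sigma_s(y_{\le T}))}{G(\emptyset)}
\ge\sum_tN\ln B_t+\eta E_{\mathrm{loud}}-\eta NM.
\]
It thus suffices to prove that in every round
\begin{equation}\label{eq:B}
-N\ln B_t\le2\kappa\lambda_t+\gamma D_t+\bigl(4\ell+2\sqrt{N\ell}\bigr)d_t.
\end{equation}
Observe that $r_{s,0}=\lambda_t^\gamma e^{-\gamma D_{s,t}}$ for $s\in Q_t$, and $r_{s,0}=1$ for all other seeds.

\paragraph{Case 1: $d_t=0$.}
By (b), either $Q_t=\emptyset$ or $\lambda_t=1$. Keeping only the first term of $B_t$, we get
\[
B_t^N\ge(1-\kappa\lambda_t)e^{-\gamma D_t}\ge\exp(-2\kappa\lambda_t-\gamma D_t).
\]

\paragraph{Case 2: $d_t=1$ and $Q_t\ne[N]$.}
We again keep only the first term. By (c), $\lambda_t\ge e^{-2\ell}$. Since $\gamma N\ell=\sqrt{N\ell}$,
\[
B_t^N\ge\kappa^2\lambda_t^{1+\gamma N}e^{-\gamma D_t}\ge\exp\bigl(-4\ell-2\sqrt{N\ell}-\gamma D_t\bigr).
\]

\paragraph{Case 3: $d_t=1$ and $Q_t=[N]$.}
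Now $\lambda_t$ may be arbitrarily small, and we use both terms. Let $\theta=\lambda_t^\gamma$. By (a), $r_{s,1}\ge1-\theta$ for all $s$. The weighted AM--GM inequality gives
\[
B_t\ge\kappa^{2/N}e^{-\gamma D_t/N}\bigl(\theta\lambda_t^{1/N}+1-\theta\bigr)\ge\kappa^{2/N}e^{-\gamma D_t/N}\lambda_t^{\theta/N}.
\]
Finally, $\theta\ln(1/\lambda_t)=\gamma^{-1}\theta\ln(1/\theta)\le\gamma^{-1}=\sqrt{N\ell}$. Hence $-N\ln B_t\le2\ell+\gamma D_t+\sqrt{N\ell}$.

\medskip
This proves \eqref{eq:B} in all cases. \qed

\section{The role of information}\label{sec:information}

In this section we prove Theorem~\ref{thm:price}.

\subsection{A concentrated learner with $O(kL)$ mistakes}

Let $\beta=1/(100k^2)$, and give weight $\beta^j$ to a labeling with $j$ deviations. For a realizable feedback sequence $F$, let $\omega(F)$ be the total weight of the labelings consistent with $F$. Since $100k^2\le k^9$,
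\begin{equation}\label{eq:omega-range}
\omega(\emptyset)=1,\qquad\omega(F)\ge\beta^L\ge k^{-9L}.
\end{equation}
Given the next instance $x$, let $p_a$ be the fraction of this weight that comes from labelings with $f(z)=a$. Summing over the possible extensions of each labeling gives
\begin{equation}\label{eq:omega-step}
\frac{\omega(F\circ(x,\to,a))}{\omega(F)}\le p_a+\beta(1-p_a)\le1,\qquad
\frac{\omega(F\circ(x,\not\to,a))}{\omega(F)}\le1-p_a+k\beta.
\end{equation}

An $O(kL)$ bound on the expected number of mistakes is proved in \cite{FHMM24}. We need the corresponding bound on an exponential moment.

\begin{lemma}\label{lem:kL}
Every pattern class has a $\bigl(\frac1{10k},\,90kL\bigr)$-concentrated learner.
\end{lemma}

\begin{proof}
If $p_a\ge k^{-1/2}$ for some $a$, the learner predicts such a label. Otherwise it predicts a uniformly random label. Let $\eta=1/(10k)$ and $\mu=1/\ln k$, and consider $\Phi=e^{\eta X}\omega(F)^\mu$, where $X$ is the number of mistakes so far. We claim that for every admissible label, $\Phi$ does not increase in expectation.

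Suppose that $p_a\ge k^{-1/2}$. By \eqref{eq:omega-step}, a correct prediction does not increase $\Phi$. A mistake multiplies it by at most $\exp\bigl(\eta-0.99/(\sqrt k\ln k)\bigr)$, which is at most $1$ since $\ln k\le\sqrt k$.

Suppose now that the prediction is uniform. With probability $1/k$ it is correct, and $\Phi$ is multiplied by at most $(k^{-1/2}+\beta)^\mu=e^{-1/2}(1+\beta\sqrt k)^\mu\le2/3$. Otherwise $\Phi$ is multiplied by at most $e^{\eta+\mu k\beta}\le1+\frac1{5k}$. The expected factor is at most $1-\frac1k+\frac1{5k}+\frac2{3k}<1$.

Thus $\Ex[\Phi]\le1$ at the end of the game, and \eqref{eq:omega-range} gives $\Ex[e^{\eta X}]\le e^{9L}=e^{\eta\cdot90kL}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

For the upper bound, apply Theorem~\ref{thm:main} to the learner of Lemma~\ref{lem:kL}. Here $\ell=\ln(1000k^2N)$, so both $\ell/N$ and $\sqrt{\ell/N}$ are $O(1+(\log k)/N)$, and the stated bound follows.

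For the lower bound, choose a prime $p$ with $k/2\le p\le k$. The class $\cH_{k,d}$ has domain $[d]\times\Fp^5\times\Fp$ and labels in $\Fp$. Its concepts are
\[
h_u(i,x,c)=\langle u_i,x\rangle+c,\qquad u=(u_1,\dots,u_d)\in(\Fp^5)^d.
\]
Under full information, the consistent vectors $u$ form an affine space. If the learner predicts according to any of them, each mistake lowers the dimension of this space. Conversely, the $5d$ instances $(i,x,0)$ in which $x$ is a standard basis vector can be labeled arbitrarily. Hence $\ofull(\cH_{k,d})=5d$.

Fix $x\ne0$, draw $u$ uniformly, and present each of the instances $(1,x,0),\dots,(d,x,0)$ for $p$ rounds. Their labels are independent and uniform, so every bandit learner makes at least $(p-1)/2$ mistakes on each of them in expectation (cf.\ \cite{DH13}). Thus $\oobl(\cH_{k,d})\ge d(p-1)/2$. The case $N=1$ of Proposition~\ref{prop:adaptive} below gives $\odet(\cH_{k,d})\ge\frac13dp\ln p$. By \eqref{eq:basic},
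\[
\oblN(\cH_{k,d})=\Omega\left(dk+\frac{dk\log k}{N}\right),
\]
which matches the upper bound. \qed

\section{The role of randomness}\label{sec:randomness}

In this section we prove Theorem~\ref{thm:bits}. We may assume that $\oadap(\cP)$ is finite.

\subsection{The value of the game}

For a realizable feedback sequence $F$, let $V_T(F)$ be the optimal expected number of further mistakes against an adaptive adversary that continues from $F$ for at most $T$ rounds. Let $V(F)=\lim_{T\to\infty}V_T(F)$, so that $V\ge0$ and $V(\emptyset)\le\oadap(\cP)$.

Appending a round to $F$ cannot increase $V$. Indeed, $\cP$ is closed under subsequences, so every continuation that is realizable after the extra round is also realizable without it, and the learner may ignore that round. Consequently, for an instance $x$ and an admissible label $y$, the quantities
\[
\Delta_y=V(F)-V(F\circ(x,\to,y)),\qquad \Delta_a=V(F)-V(F\circ(x,\not\to,a))\quad(a\ne y)
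\]
are all non-negative. Moreover, for every $F$ and $x$ there is a distribution $\pi$ on $\cY$ such that
\begin{equation}\label{eq:value}
\sum_a\pi_a\Delta_a\ge1-\pi_y\qquad\text{for every admissible }y.
\end{equation}
This is the minimax recursion of \cite[Section~3]{FHMM24}, written in terms of feedback sequences. To obtain it, take an optimal first move in the game with $T+1$ rounds. By backward induction, for every admissible $y$, its probability of a mistake plus the expected next value of $V_T$ is at most $V_{T+1}(F)$. Any limit point of these moves as $T\to\infty$ satisfies \eqref{eq:value}.

\subsection{A concentrated learner with a nearly optimal mistake bound}

Predicting according to $\pi$ need not give a concentrated learner, since \eqref{eq:value} may rely on a large drop that has a tiny probability. Adding a little uniform exploration solves this problem. To keep the cost of exploration bounded over an unbounded horizon, we explore only when the weights of Section~\ref{sec:information} can pay for it.

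\begin{lemma}\label{lem:optimal}
Every pattern class $\cP$ has an $\bigl(\eta,\,120\,\oadap(\cP)\bigr)$-concentrated learner, where $\eta=1/(288k^{5/4}\ln k)$.
\end{lemma}

\begin{proof}
Set
\[
\delta=\frac1{2k^{1/4}},\qquad\varepsilon=\frac1{24k^{1/4}\ln k}\le\frac12,\qquad\mu=\frac{4\eta}{\ln k}.
\]
These parameters satisfy $\varepsilon=12k\eta$ and $\mu\delta=48\eta\varepsilon$. If $p_a\ge1-\delta$ for some $a$, the learner predicts $a$. Otherwise it draws its prediction from $\pi'$, where $\pi'_a=(1-\varepsilon)\pi_a+\varepsilon/k$ and $\pi$ is given by \eqref{eq:value}. We claim that for every admissible label $y$, the potential
\[
\Phi=\exp\bigl(\eta X+48\eta V(F)\bigr)\cdot\omega(F)^\mu
\]
does not increase in expectation.

Suppose first that $p_a\ge1-\delta$. The value $V$ does not increase, so by \eqref{eq:omega-step} a correct prediction does not increase $\Phi$. A mistake multiplies it by at most $e^\eta(\delta+k\beta)^\mu\le e^\eta k^{-\mu/4}=1$.

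Suppose now that $p_a<1-\delta$ for all $a$. By \eqref{eq:omega-step}, predicting $a$ multiplies $\Phi$ by at most $c_ae^{-48\eta\Delta_a}$, where
\[
c_y=e^{-\mu\delta/2}\le1-\mu\delta/4=1-12\eta\varepsilon,\qquad
c_a=e^{\eta+\mu k\beta}\le1+3\eta\quad(a\ne y).
\]
All the numbers $c_a$, including $c_y$, are at least $1/2$. The expected factor is therefore at most
\begin{equation}\label{eq:factor}
1+3\eta(1-\pi'_y)-12\eta\varepsilon\pi'_y-J,\qquad\text{where }J=\frac12\sum_a\pi'_a\bigl(1-e^{-48\eta\Delta_a}\bigr).
\end{equation}

\paragraph{Case 1: $48\eta\Delta_a\ge1$ for some $a$.}
All summands of $J$ are non-negative, so $J\ge\frac12\cdot\frac\varepsilon k\cdot\frac12=3\eta$. Hence \eqref{eq:factor} is at most $1$.

\paragraph{Case 2: $48\eta\Delta_a<1$ for all $a$.}
We use $1-e^{-u}\ge u/2$ for $u\in[0,1]$, together with $\pi'_a\ge\pi_a/2$ and \eqref{eq:value}, to get $J\ge6\eta(1-\pi_y)$. Also, $1-\pi'_y\le1-\pi_y+\varepsilon$. So \eqref{eq:factor} is at most
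\[
1+3\eta\varepsilon-3\eta(1-\pi_y)-6\eta\varepsilon\pi_y\le1+3\eta\varepsilon-3\eta\varepsilon(1-\pi_y)-3\eta\varepsilon\pi_y=1.
\]

\medskip
This proves the claim. Using $V\ge0$, \eqref{eq:omega-range} and \eqref{eq:basic}, we conclude that
\[
\Ex[e^{\eta X}]\le\exp\bigl(48\eta\,\oadap(\cP)+36\eta L\bigr)\le\exp\bigl(120\eta\,\oadap(\cP)\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bits}}

Apply Theorem~\ref{thm:main} to the learner of Lemma~\ref{lem:optimal}. For $N\ge k^3$ we have $\ell=O(\log N)$ and $1/\eta=O(N^{5/12}\log N)$, so
\[
\frac1\eta\left(\frac\ell N+\sqrt{\frac\ell N}\right)=O\bigl(N^{-1/12}\log^{3/2}N\bigr)=O(1).
\]
Thus $\oblN(\cP)=O(\oadap(\cP)+L)$, which is $O(\oadap(\cP))$ by \eqref{eq:basic}.

For the lower bound, \cite[Theorem~1.4 and Section~7]{FHMM24} provide, for every $k\ge2$, a concept class $\cH$ with $k$ labels and a positive, finite mistake bound such that $\odet(\cH)=\Omega(k\cdot\oadap(\cH))$. The claim follows from \eqref{eq:basic}. \qed

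\section{The role of adaptivity}\label{sec:adaptivity}

Theorem~\ref{thm:adaptive} is a consequence of the following proposition, in which $p$ is the prime used to define $\cH_{k,d}$.

\begin{proposition}\label{prop:adaptive}
For every $N\ge1$ we have $\adapN(\cH_{k,d})\ge\frac13(dp\ln p-\ln N)$.
\end{proposition}

\begin{proof}
We first find balanced instances. Let $K\subset\Fp^5$ have size $n\ge p^4$, choose $(x,c)$ uniformly, and let $n_y=|\{u\in K:\langle u,x\rangle+c=y\}|$. The values $\langle u,x\rangle+c$ for distinct $u$ are uniform and pairwise independent, so $\Ex\sum_y(n_y-n/p)^2\le n$. Since $n\ge4p^2$, some $(x,c)$ satisfies
\begin{equation}\label{eq:balanced}
|n_y-n/p|\le\sqrt n\le\frac n{2p}\qquad\text{for all }y\in\Fp.
\end{equation}

The adversary plays $d$ phases. Phase $i$ ends at its first correct prediction, or after $m=\lceil\frac13p\ln p\rceil$ rounds. In each round of this phase, let $K$ be the set of values of $u_i$ that are consistent with the feedback. The adversary presents an instance $(i,x,c)$ satisfying \eqref{eq:balanced}, so that all labels in $\Fp$ are admissible. Given the conditional distribution $\pi$ of the prediction, it chooses a label $y\in\Fp$ that minimizes $\pi_y$.

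By \eqref{eq:balanced}, a mistake leaves at least a fraction $1-\frac3{2p}\ge e^{-3/p}$ of $K$. Hence $|K|\ge p^5e^{-3(m-1)/p}\ge p^4$ at the start of every round of the phase, and the strategy is well defined.

The distribution $\pi$ is a mixture that gives weight $p\pi_y$ to the uniform distribution on $\Fp$. By concavity, its entropy, measured in nats, is at least $\pi_y\,p\ln p$. The adversary is deterministic, so the sequence of predictions is a function of the seed, and has entropy at most $\ln N$. By the chain rule, the number $Y$ of correct predictions satisfies
\[
p\ln p\cdot\Ex[Y]\le\ln N.
\]
Exactly $d-Y$ phases contain no correct prediction, and each of them contains $m$ mistakes. The expected number of mistakes is thus at least $\frac13p\ln p\cdot(d-\Ex[Y])\ge\frac13(dp\ln p-\ln N)$.
\end{proof}

\section{Open questions and future work}

\paragraph{The oblivious benchmark.}
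Do $O(\log k)$ random bits suffice to attain $O(\oobl(\cP))$ for every class? Theorem~\ref{thm:main} starts from a learner that withstands committed adversaries, and the proof uses this through \eqref{eq:G-step}.

\paragraph{The exact number of seeds.}
Theorem~\ref{thm:bits} places the required number of seeds between $\Omega(k)$ and $k^3$. We have not optimized the exponent $3$. What is the correct exponent, and is the square root in Theorem~\ref{thm:main} necessary when the horizon is unbounded?

\paragraph{Efficient learners.}
Each of our deterministic learners simulates all the others on every realizable labeling, and so is far from efficient. Which natural classes have efficient learners that achieve the tradeoff of Theorem~\ref{thm:price}?

\end{document}
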